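# Sharp Limits of Payoff-Monotonic Game Dynamics for the Maximum Clique Problem

Claude

*Autonomous unpublished manuscript*

Pelillo and Torsello proposed two improvements of the replicator heuristic for maximum clique: other payoff-monotonic dynamics, and annealing of a regularization parameter. We determine what these devices can achieve in the worst case, in continuous time, on graphs of order $n$ and clique number $\omega$. The plain replicator equations, started at the barycenter with a fixed parameter in $[0,1)$, reach in the limit at least the objective value of a clique with $2\omega-n$ vertices. They thus approximate the minimum vertex cover of the complementary graph within a factor of 2. We construct graphs on which no payoff-monotonic dynamics started at the barycenter, under any annealing schedule, exceeds $\max\{2\omega-n,0\}+O(\sqrt n)$, even if dynamics and schedule are tailored to the graph. Moreover, each device destroys the guarantee. Gradual annealing from the barycenter, with each stage run to convergence, can be confined to cliques of bounded size when $\omega\ge(1-\varepsilon)n$. Without annealing, every imitation dynamics whose imitation function has a positive continuous derivative and is not affine on $[1/2,1]$ is similarly confined on graphs with $\omega\ge cn$, for some $c>1/2$. This includes the exponential dynamics at every selection intensity.

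## 1 Introduction

The theorem of Motzkin and Straus (1965) turns the maximum clique problem into a quadratic program over the simplex, which can be attacked with the replicator equations of evolutionary game theory (Pelillo, 1995; Bomze, 1997). Pelillo and Torsello (2006) extended this approach in two directions. They showed that every *payoff-monotonic* dynamics has the same asymptotically stable states as the replicator equations, and found an exponential member of this class to be faster and slightly more accurate in experiments. Building on Bomze, Budinich, Pelillo, and Rossi (2002), they also annealed a regularization parameter upward from large negative values, which improved the experimental results further.

Their theorems identify the attractors but do not say which one is reached. The immediate guarantee is that the objective does not fall below its initial value. From the barycenter this gives Turán's bound, which can remain bounded on graphs with a clique on 99% of the vertices.

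Later work describes the stationary points (Beretta, Torcinovich, & Pelillo, 2023) and proves convergence and stability results for related iterations (Guigues, 2026). Mooij and Kryven (2024) study a Lotka-Volterra form of the heuristic and also report that gradually increasing the competition helps. We know of no sharp worst-case analysis of the payoff-monotonic class in terms of the order $n$ and clique number $\omega$.

In this letter, we give such an analysis for continuous-time dynamics started at the barycenter.

- The plain replicator equations attain the value of a clique of size $2\omega-n$ (theorem 1). The discrete-time iteration loses at most an additive $\ln n+2$ (appendix A).
- No choice of payoff-monotonic dynamics and schedule guarantees more than $\max\{2\omega-n,0\}+O(\sqrt n)$. A uniformly random start does not improve the linear term (theorem 2).
- Under gradual annealing with stages run to convergence, including Pelillo and Torsello's schedule, every payoff-monotonic dynamics can be confined to cliques of bounded size when $\omega\ge(1-\varepsilon)n$ (theorem 3).
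- Among imitation dynamics whose imitation function has a positive continuous derivative, the guarantee can hold only if that function is affine on $[1/2,1]$ (theorem 4).

The factor 2 for vertex cover is classical, as is its certification by a fractional matching (Bar-Yehuda & Even, 1981; Hochbaum, 1982). Our contribution is that the unmodified replicator equations attain it. The proof integrates, along a trajectory, a matrix inequality familiar from Lee and Seung (2001). Khot and Regev (2008) derived from the unique games conjecture that any smaller constant factor is NP-hard to achieve. Theorem 2 does not follow from such results, since it allows unlimited time and dynamics designed with knowledge of a maximum clique. The layered graphs of theorem 3 are inspired by Johnson's (1974) bad examples for greedy covering.

## 2 Payoff-Monotonic Dynamics and the Value of a State

Let $G=(V,E)$ have order $n$, clique number $\omega$, and adjacency matrix $A_G$. Its complement $\bar G$ has adjacency matrix $B$. We say that two vertices *conflict* if they are adjacent in $\bar G$. Let $\Delta$ be the standard simplex of $\mathbb R^n$ and $\mathbf e=(1,\dots,1)'$, and write $x(S)=\sum_{i\in S}x_i$. The *spread* of an interior state is $\max_i x_i/\min_i x_i$.

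For $\alpha<1$, the payoffs are $\pi_i(\mathbf x)=((A_G+\alpha I)\mathbf x)_i$. It is more convenient to use costs. Put

$$\lambda=1-\alpha,\qquad M=\lambda I+B,\qquad c_i(\mathbf x)=(M\mathbf x)_i=1-\pi_i(\mathbf x).$$

A *payoff-monotonic dynamics* is a system $\dot x_i=x_ig_i(\mathbf x)$ on $\Delta$, where $g$ is $C^1$, $\mathbf x'g(\mathbf x)=0$, and $g_i>g_j$ if and only if $\pi_i>\pi_j$. Supports are constant along trajectories, and for $x_i,x_j>0$,

$$c_i>c_j\quad\Longrightarrow\quad \frac{d}{dt}\frac{x_i}{x_j}<0. \tag{2.1}$$

The *imitation dynamics* with a strictly increasing imitation function $\phi$ is

$$\dot x_i=x_i\Big(\phi(\pi_i)-\sum_jx_j\phi(\pi_j)\Big). \tag{2.2}$$

The choice $\phi(u)=u$ gives the replicator equations, and $\phi(u)=e^{\kappa u}$, $\kappa>0$, gives the exponential dynamics.

We use two known facts about payoff-monotonic dynamics (Pelillo & Torsello, 2006, proposition 1 and theorem 1; the second is due to Hofbauer). A state is stationary exactly when all vertices in its support have equal payoffs. Also, $\mathbf x'M\mathbf x$ decreases strictly along nonconstant trajectories. Consequently, all accumulation points of trajectories are stationary.

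We measure a state by its *value*

$$k_\alpha(\mathbf x)=\frac{\lambda}{\mathbf x'M\mathbf x}.$$

This is an increasing function of the objective $\mathbf x'(A_G+\alpha I)\mathbf x$. If $\mathbf x$ is uniform on a clique $C$, then $k_\alpha(\mathbf x)=|C|$. For $0\le\alpha<1$,

$$k_\alpha(\mathbf x)\le k_0(\mathbf x)\le\omega. \tag{2.3}$$

The first inequality holds because $\lambda\le1$. The second is the Motzkin-Straus theorem, whose proof extracts from $\mathbf x$ a clique of size at least $k_0(\mathbf x)$. We state guarantees for $k_\alpha$ and limitations for $k_0$, which is the stronger form in each case.

A *run* is a finite sequence of stages. Each stage selects a number $\alpha<1$ and a payoff-monotonic dynamics for $A_G+\alpha I$, and follows it from the current state. The stage ends either after a finite time or at an accumulation point of the trajectory. In the latter case it is *complete*. All choices may depend arbitrarily on $G$ and on the initial state.

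Our examples rely on the following elementary principle.

**Lemma 1.** *Let $\chi_1,\dots,\chi_m$ be differentiable functions on $[0,\infty)$ that are nonpositive at $0$. Suppose that $\dot\chi_a(t)<0$ whenever $\chi_a(t)=0$ and all the functions are nonpositive at $t$. Then they are nonpositive for all $t\ge0$.*

**Proof.** Otherwise, let $t_0$ be the infimum of the times at which one of them is positive. At $t_0$, each function is either negative, or zero with a negative derivative. All are therefore nonpositive on a right neighborhood of $t_0$, a contradiction. ∎

## 3 A Guarantee for Replicator Dynamics

A *fractional matching* of $\bar G$ assigns nonnegative weights to the conflicting pairs, with total weight at most 1 at each vertex. Let $\tau^*$ be the largest total weight of a fractional matching. Every conflicting pair has a vertex outside a given maximum clique, so $\tau^*\le n-\omega$.

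**Theorem 1.** *Let $0\le\alpha<1$, and let $\mathbf x(t)$ be the replicator trajectory from the barycenter. Then, for all $t\ge0$,*

$$k_\alpha(\mathbf x(t))\ \ge\ n-2\tau^*-ne^{-\lambda t/n}.$$

*In particular, $\lim_{t\to\infty}k_\alpha(\mathbf x(t))\ge2\omega-n$.*

**Proof.** Consider the system

$$\frac{dz_i}{d\sigma}=-z_i(M\mathbf z)_i,\qquad \mathbf z(0)=\mathbf e. \tag{3.1}$$

Its solution is positive, decreasing, and defined for all $\sigma\ge0$. Put $N=\mathbf e'\mathbf z$ and $\mathbf x=\mathbf z/N$. Then

$$\frac{dN}{d\sigma}=-\mathbf z'M\mathbf z,\qquad \frac{d}{d\sigma}\frac1N=\mathbf x'M\mathbf x,\qquad \frac{dx_i}{d\sigma}=Nx_i\big(\mathbf x'M\mathbf x-c_i(\mathbf x)\big). \tag{3.2}$$

Thus $\mathbf x$ is the replicator trajectory at time $t=\int_0^\sigma N$. Since $\lambda/n\le\mathbf x'M\mathbf x\le1$, we have $1/N\le1/n+\sigma$, so $t$ ranges over all of $[0,\infty)$. Moreover, $dN/dt=-N\,\mathbf x'M\mathbf x$ gives $N\le ne^{-\lambda t/n}$.

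For any fixed vector $\mathbf v$,

$$\frac{d}{d\sigma}\sum_i\frac{v_i^2}{z_i}-\mathbf v'M\mathbf v=\frac12\sum_{i,j}M_{ij}z_iz_j\Big(\frac{v_i}{z_i}-\frac{v_j}{z_j}\Big)^2\ge0. \tag{3.3}$$

Integrate over $[0,\sigma]$, and then choose $\mathbf v=\mathbf z(\sigma)$. This yields the key inequality

$$N-\|\mathbf z\|^2\ \ge\ \sigma\,\mathbf z'M\mathbf z. \tag{3.4}$$

Equivalently, $d(\sigma N)/d\sigma\ge\|\mathbf z\|^2$. Because $\mathbf x'M\mathbf x$ is nonincreasing, equation 3.2 also gives $1/N\ge\sigma\,\mathbf x'M\mathbf x$. Hence,

$$\lambda\int_0^\sigma\|\mathbf z\|^2\ \le\ \lambda\sigma N\ \le\ k_\alpha(\mathbf x). \tag{3.5}$$

Finally, give each conflicting pair the weight $m_{ij}=\int_0^\sigma z_iz_j$. Integration of equation 3.1 shows that

$$1-z_i(\sigma)=\lambda\int_0^\sigma z_i^2+\sum_{j:\,B_{ij}=1}m_{ij}. \tag{3.6}$$

The weights therefore form a fractional matching. Summing equation 3.6 over $i$ and using equation 3.5, we obtain $n-N\le k_\alpha(\mathbf x)+2\tau^*$. ∎

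If the trajectory converges to the uniform distribution on a clique $C$, then $V\setminus C$ is a vertex cover of $\bar G$ of size at most $2\tau^*$, and hence at most twice the optimum. In practice, one perturbs the state to escape from saddles. Since $|C|$ is an integer, the bound $|C|\ge2\omega-n$ survives perturbations of limit points that lower the value by less than 1 in total. By continuous dependence, it also survives a sufficiently small perturbation of the start.

The proof extends to vertex weights $w_i>0$. Let $M_{ii}=\lambda/w_i$, and let the off-diagonal entries be symmetric, nonnegative, and zero on the edges of $G$. This includes the formulation of Bomze, Pelillo, and Stix (2000). Start from $\mathbf z(0)=\mathbf w$, replace $\|\mathbf z\|^2$ by $\sum_i z_i^2/w_i$, and put $m_{ij}=M_{ij}\int z_iz_j$. The weights at vertex $i$ now sum to at most $w_i$. We obtain $\lim\lambda/\mathbf x'M\mathbf x\ge2W-w(V)$, where $W$ is the maximum weight of a clique.

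## 4 Graphs That Trap Every Payoff-Monotonic Dynamics

We now show that theorem 1 is essentially the best guarantee available to the whole class. Write $a_+=\max\{a,0\}$.

**Theorem 2.**

*a. For all integers $1\le\omega<n$, there is a graph of order $n$ and clique number $\omega$ on which every run from a state of spread at most $1+(n-\omega)^{-1/2}$ satisfies, throughout,*

$$k_0(\mathbf x)\le(2\omega-n)_++3\sqrt{n-\omega}+4.$$

*b. Fix $0<c<1$ and $\varepsilon>0$. For all large $n$, there is a graph of order $n$ with $\omega=\lfloor cn\rfloor$ that has the following property. With probability $1-e^{-\Omega(n)}$ over a uniformly random start in $\Delta$, every run satisfies $k_0(\mathbf x)\le(2\omega-n)_++\varepsilon n$ throughout. If $c<1/2$, the bound can be replaced by a constant depending only on $c$.*

**Proof.** Put $\tau=n-\omega$. Given an integer $r\ge2$ and a number $\eta>0$, let

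$$s=\lceil\tau/r\rceil,\qquad m=\min\Big\{\omega,\Big\lfloor\frac{\tau-s}{1+\eta}\Big\rfloor\Big\},\qquad u=\omega-m.$$

The graph $G$ consists of a clique $K$ of size $m$, a complete $r$-partite graph $R$ on $\tau$ vertices with parts of size at most $s$, and a set $U$ of $u$ vertices adjacent to all other vertices. There are no edges between $K$ and $R$. If $m\ge r$, the clique number is $\omega$. Every part $P$ satisfies $|R\setminus P|\ge(1+\eta)m$.

Given the start $\mathbf x^0$, put $\rho_{ij}=\max\{1,x_i^0/x_j^0\}$ and

$$T=\{\mathbf x\in\Delta:\ x_i\le\rho_{ij}x_j\ \text{ for all } i\in K,\ j\in R\}.$$

Then $\mathbf x^0\in T$. Call the start *good* if

$$x(K)\le x(R\setminus P)\quad\text{for all }\mathbf x\in T\text{ and all parts }P. \tag{4.1}$$

We claim that every run from a good start remains in $T$. If a stage begins in $T$ with a zero coordinate in $R$, then $K$ is extinct and remains so, which keeps the state in $T$. Otherwise, apply lemma 1 to the functions $x_i/x_j-\rho_{ij}$. When one of them vanishes, we have $x_i\ge x_j>0$. If $P$ is the part containing $j$, then

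$$\pi_j-\pi_i=x(R\setminus P)-x(K)+x_j+(1-\alpha)(x_i-x_j)>0,$$

and equation 2.1 applies. Since $T$ is closed, it also contains all accumulation points. This proves the claim.

For $\mathbf x\in T$, put $a=x(K)$ and $b=x(R)$, so that $a\le b$. Omitting the term for $U$ when $u=0$, the Cauchy-Schwarz inequality gives

$$\mathbf x'(I+B)\mathbf x\ \ge\ \frac{x(U)^2}{u}+\frac{b^2}{r}+2ab\ \ge\ \frac{x(U)^2}{u}+\frac{(a+b)^2}{r}\ \ge\ \frac1{u+r}.$$

Thus every run from a good start satisfies $k_0\le u+r$.

To prove part a, we may assume $\tau>16$ and $\omega>\sqrt\tau+1$, since otherwise the asserted bound is at least $\omega$. Take $r=\lceil\sqrt\tau\rceil$ and $\eta=\tau^{-1/2}$. Then

$$\Big\lfloor\frac{\tau-s}{1+\eta}\Big\rfloor\ge\tau-2\sqrt\tau-2\ge r.$$

Hence $m\ge r$ and $u+r\le(\omega-\tau)_++3\sqrt\tau+3$. A start of spread at most $1+\eta$ is good, because on $T$ we have $x(K)\le(1+\eta)m\min_{j\in R}x_j\le x(R\setminus P)$.

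For part b, take $r$ and $\eta$ constant. Then $m=\Theta(n)$ and

$$u\le\big(2\omega-n+(1/r+\eta)n+2\big)_+.$$

If $1/r+\eta\le\varepsilon/2$, then $u+r$ satisfies the asserted bound for large $n$. If $c<1/2$, we instead choose $1/r+\eta<1-2c$, which gives $u=0$ for large $n$. It remains to show that a random start is good.

Write $x_i^0=E_i/\sum_jE_j$, with independent standard exponential variables $E_i$. Choose $\theta>0$ such that $(1+\theta)^2/(1+\eta)+\theta\le1$. Choose a compact interval $J\subset(0,\infty)$ such that

$$\mathbb E\big[\max\{1,E_1\}\,\mathbf 1_{E_1\notin J}\big]\le\theta/4.$$

Divide $J$ into finitely many intervals $J_l$, $l\ge1$, each with ratio of endpoints at most $1+\theta$.

Fix a part $P$. Let $K_l$ and $R_l$ be the sets of vertices of $K$ and of $R\setminus P$ with $E_i\in J_l$. Put $K_0=\{i\in K:E_i\notin J\}$ and $R_*=\{j\in R\setminus P:E_j\ge1\}$. By Chernoff bounds, with probability $1-e^{-\Omega(n)}$,

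$$\frac{|K_l|}{|R_l|}\le\frac{1+\theta}{1+\eta}\quad(l\ge1),\qquad \frac1{|R_*|}\sum_{i\in K_0}\max\{1,E_i\}\le\theta.$$

We have $\rho_{ij}\le1+\theta$ on $K_l\times R_l$, and $\rho_{ij}\le\max\{1,E_i\}$ on $K_0\times R_*$. Averaging the inequalities defining $T$ over $j$ and summing over $i$ gives

$$x(K_l)\le\frac{(1+\theta)^2}{1+\eta}\,x(R_l),\qquad x(K_0)\le\theta\,x(R_*).$$

Their sum implies equation 4.1 for $P$. A union bound over the $r$ parts completes the proof. ∎

Theorems 1 and 2 locate a sharp threshold. For fixed $c>1/2$, the replicator equations reach a value linear in $n$ on every graph with $\omega\ge cn$. For fixed $c<1/2$, there are graphs with $\omega=\lfloor cn\rfloor$ on which every run from the barycenter has bounded value, since the barycenter is a good start for every $r$ and $\eta$.

## 5 Annealed Dynamics: Evolving Toward Smaller Cliques

In equation 3.6, each vertex has one unit of mass to spend on eliminating the vertices that conflict with it. Annealing removes this constraint. A large $\lambda$ equalizes the surviving vertices, so the same small set can recover and defeat one part of the maximum clique after another.

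Let $\bar d$ be the average degree of $\bar G$, and let $\lambda_0,\lambda_1,\dots$ be the values of $1-\alpha$ in the successive stages of a run. We call the run *gradually annealed* if:

1. All stages, except possibly the last, are complete.
2. The first stage has $\lambda_0\ge\bar d/2$, and the last has $\lambda\le1$.
3. Whenever $\lambda_t\ge4$, we have $\lambda_{t+1}\ge\lambda_t/2$.

When $\omega\ge n/2$ and $G$ is not complete, this covers the annealed imitation heuristic of Pelillo and Torsello (2006, section 6), with continuous-time stages run to their limits. Indeed, if $q$ is the density of $G$, their schedule is

$$\lambda=(1-q)\big(c-\tfrac12\big)+\tfrac12\big(\beta_c+\beta_{c-1}\big),\qquad \beta_m=\sqrt{mq(1-q)}\;\delta^{1/(2(n-m))},$$

where $0<\delta<1$ and the integer $c$ decreases by one at a time from an upper bound on $\omega$. The initial value is at least $(1-q)(n-1)/2=\bar d/2$. Each decrement lowers $\lambda$ by less than 2. The final stage, with $\lambda=1/2$, is entered from a value below 4.

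**Theorem 3.** *Let $L\ge2$ be an integer, and put $r=L\cdot128^L$. For every even $s\ge2$, there is a graph of order $n=rs(1+L/2)$ with $\omega\ge nL/(L+2)$ on which every gradually annealed run from a state of spread at most $5/4$ ends with $k_0(\mathbf x)\le r$.*

**Proof.** Put $d_1=rs$ and $d_l=128^{L+1-l}s$ for $2\le l\le L$. The vertex set consists of a set $R$ and layers $I_1,\dots,I_L$. The set $R$ is divided into parts $P_p$, $p\in\mathbb Z_r$, of size $s$. Each layer $I_l$ is divided into groups $I_{l,p}$, $p\in\mathbb Z_r$, of size $s/2$.

Two vertices of the same part conflict. Each vertex of $I_{l,p}$ conflicts with all vertices of $P_{p+1},\dots,P_{p+d_l/s}$. There are no other conflicts. In particular, the union of the layers is a clique of size $Lrs/2$.

A vertex of $I_l$ conflicts with $d_l$ vertices of $R$, and a vertex of $R$ conflicts with $d_l/2$ vertices of $I_l$. Put $W_j=I_{j+1}\cup\dots\cup I_L\cup R$. Each vertex of $R$ conflicts with exactly

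$$e_j=s-1+\tfrac12\sum_{j<l\le L}d_l$$

vertices of $W_j$. Downward induction on $j$ gives $1\le e_j\le d_j/128$. For $j<L$, it follows that $e_j\ge d_{j+1}/2\ge64e_{j+1}$.

Put $b_j=d_j/(8e_j)\ge16$ and $\xi=\min_{v\in R}x_v$. For $1\le j\le L$, let $T_j$ be the closed set of states with

$$x_i=0\ \ (i\in I_1\cup\dots\cup I_{j-1}),\qquad x_i\le\tfrac54\xi\ \ (i\in I_j),\qquad x_i\le b_j\xi\ \ (i\in W_j).$$

Let $T_{L+1}$ be the face of states supported in $R$. On $T_j$, $j\le L$, we have $\xi>0$, and every $v\in R$ with $x_v=\xi$ satisfies

$$c_v\le\big(\lambda+\tfrac58d_j+e_jb_j\big)\xi=\big(\lambda+\tfrac34d_j\big)\xi. \tag{5.1}$$

First, we show that $T_j$ is invariant when $\lambda\ge16e_j$. Apply lemma 1 to the constraints on the ratios $x_i/x_v$, $v\in R$. A tight constraint necessarily has $x_v=\xi$. If it concerns $i\in I_j$, then $c_i\ge(\frac54\lambda+d_j)\xi>c_v$. If it concerns $i\in W_j$, then

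$$c_i\ge\lambda b_j\xi\ge(\lambda+\lambda b_j/2)\xi\ge(\lambda+d_j)\xi>c_v.$$

Equation 2.1 gives the required negative derivative in both cases.

Second, we show that if $16e_j\le\lambda\le32e_j$, every stationary point in $T_j$ belongs to $T_{j+1}$. Here $\lambda\le d_j/4$, so equation 5.1 gives $c_v\le d_j\xi$. A vertex $i\in I_j$ with $x_i>0$ would have $c_i>d_j\xi$, contradicting stationarity. Thus $I_j$ is extinct. Now let $\mu$ be the largest coordinate. Its vertex has cost $c_v$, and hence

$$\lambda\mu\le c_v\le\lambda\xi+e_j\mu\le\lambda\xi+\lambda\mu/16.$$

Therefore $\mu\le\frac{16}{15}\xi$, and the point lies in $T_{j+1}$.

We can now follow the run. Counting only the conflicts involving $I_1$ gives

$$\bar d\ge\frac{2d_1}{L+2}\ge\frac{d_1}{L}=128d_2\ge128e_1.$$

So the run starts in $T_1$ with $\lambda_0\ge16e_1$.

Suppose that some stage starts in $T_j$ with $\lambda\ge16e_j$. The state remains in $T_j$ through all the consecutive stages satisfying this inequality. The last of these is not the final stage, so it is complete, and by condition 3 it has $\lambda<32e_j$. It therefore ends in $T_{j+1}$. If $j<L$, the next stage has $\lambda\ge8e_j\ge16e_{j+1}$, and the argument repeats.

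The run thus reaches the invariant face $T_{L+1}$. Since $R$ induces an $r$-partite graph, equation 2.3 gives $k_0\le r$ there. ∎

Each choice of one vertex from every part of $R$ is a maximal clique of the whole graph, because every layer vertex conflicts with an entire part. For $0<\alpha<1$, these cliques of size $r$ are therefore asymptotically stable in the full simplex (Pelillo & Torsello, 2006, corollary 1).

With $L$ fixed and $s\to\infty$, the final value stays bounded while $\omega/n\ge L/(L+2)$. With $s=2$ and $L\to\infty$, the vertex cover obtained from any clique in the final support is larger than the optimum by a factor of at least $(L+1)/2=\Omega(\log n)$. Without annealing, the replicator equations have factor 2.

## 6 Nonlinear Imitation Dynamics

The proof of theorem 1 uses an exact balance: a conflict removes the same mass from both of its vertices. A nonlinear imitation function breaks this balance, and even a small imbalance can reverse a majority.

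**Theorem 4.** *Let $\phi$ be $C^1$ on a neighborhood of $[0,1]$, with $\phi'>0$, and suppose that it is not affine on $[1/2,1]$. There are constants $c>1/2$ and $D$, and arbitrarily large graphs with $\omega\ge cn$, that have the following property. For every $0\le\alpha<1$, all trajectories of equation 2.2 from some neighborhood of the barycenter satisfy*

$$\limsup_{t\to\infty}k_0(\mathbf x(t))\le D.$$

*The neighborhood may depend on the graph and on $\alpha$.*

**Proof.** See appendix B.

The theorem applies to the exponential dynamics for every $\kappa>0$. On the same graphs, the replicator equations reach a value of at least $(2c-1)n$. Among real-analytic imitation functions with positive derivative, only the affine ones have the limiting guarantee of theorem 1, and these give the replicator equations up to a change of time scale.

## 7 Conclusions

As a function of $n$ and $\omega$, the best value that continuous-time payoff-monotonic dynamics can guarantee from the barycenter is $(2\omega-n)_++O(\sqrt n)$, and the plain replicator equations attain it. Neither a different dynamics nor an annealing schedule improves the linear term. The exponential dynamics and gradual annealing both lose it on some graphs.

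These are worst-case statements, compatible with the gains observed on benchmarks. They suggest including one plain replicator run in any implementation and keeping the larger clique. We have not determined whether the term of order $\sqrt n$ is necessary, and our negative results do not address discrete-time schemes with large steps.

## Appendix A: Discrete-Time Replicator Dynamics

Implementations commonly use the iteration

$$x_i(t+1)=\frac{x_i(t)\,\pi_i(\mathbf x(t))}{\sum_jx_j(t)\,\pi_j(\mathbf x(t))}. \tag{A.1}$$

For a nonnegative symmetric payoff matrix, it never decreases the mean payoff (Hofbauer & Sigmund, 1998).

**Proposition 1.** *Let $0<\alpha<1$ and $n\ge2$, and start equation A.1 at the barycenter. For all integers $t\ge(n/\lambda)\ln n$,*

$$k_\alpha(\mathbf x(t))\ge n-2\tau^*-\ln n-2.$$

**Proof.** Put $\mathbf z(0)=\mathbf e$ and

$$N_t=\mathbf e'\mathbf z(t),\qquad h_t=1/N_t,\qquad z_i(t+1)=z_i(t)\big(1-h_t(M\mathbf z(t))_i\big).$$

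Then $\mathbf z(t)$ is positive and $\mathbf x(t)=\mathbf z(t)/N_t$. The numbers $q_t=\mathbf x(t)'M\mathbf x(t)\in[\lambda/n,1)$ are nonincreasing, and $N_{t+1}=N_t(1-q_t)$. Let $\sigma_t=\sum_{l<t}h_l$.

We have $1/z_i(t+1)-1/z_i(t)\ge h_t(M\mathbf z(t))_i/z_i(t)$. Summing, and using the sum of squares in equation 3.3, gives

$$N_t-\|\mathbf z(t)\|^2\ge\sigma_t\,\mathbf z(t)'M\mathbf z(t).$$

Consequently,

$$\sigma_{t+1}N_{t+1}-\sigma_tN_t=h_t\big(N_t-\sigma_t\mathbf z(t)'M\mathbf z(t)\big)-q_t\ge h_t\|\mathbf z(t)\|^2-q_t.$$

Let $T$ be the first index with $N_T\le1$. Then $T\le\lceil(n/\lambda)\ln n\rceil$, and $N_{T-1}>1$ implies $\sum_{t<T}q_t\le\ln n+1$. Also, $1/N_{t+1}-1/N_t\ge h_tq_t$ implies $\sigma_TN_T\le1/q_T$. Hence,

$$\lambda\sum_{t<T}h_t\|\mathbf z(t)\|^2\le k_\alpha(\mathbf x(T))+\ln n+1.$$

As in equation 3.6, the weights $m_{ij}=\sum_{t<T}h_tz_i(t)z_j(t)$ form a fractional matching, and

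$$n-N_T\le\lambda\sum_{t<T}h_t\|\mathbf z(t)\|^2+2\tau^*.$$

This proves the bound at time $T$. Monotonicity gives it at all later times. ∎

## Appendix B: Proof of Theorem 4

Put $\psi(y)=\phi(1)-\phi(1-y)$. Equation 2.2 becomes

$$\dot x_i=x_i\Big(\sum_jx_j\psi(c_j)-\psi(c_i)\Big). \tag{B.1}$$

Let $\ell_-$ and $\ell_+$ be the minimum and maximum of $\psi'$ on $[0,1]$, and put $\Gamma=4\ell_+/\ell_-$. Since $\psi$ is not linear on $[0,1/2]$, there is a rational $a\in(0,1)$ with

$$\gamma=\frac{(a/2)\,\psi'(0)}{\psi(a/2)}\ne1.$$

Fix a rational $\gamma_0$ strictly between $1$ and $\gamma$.

*A majority reversal.* Consider equation B.1 for three types with frequencies $X,Y,Z$ and respective costs $aZ,0,aX$. The ratios $u=X/Y$ and $v=Z/Y$ satisfy $\dot u=-u\psi(aZ)$ and $\dot v=-v\psi(aX)$. Therefore,

$$\frac{du}{dv}=\frac{\psi(aZ)/(aZ)}{\psi(aX)/(aX)}.$$

This quotient lies in $(0,\ell_+/\ell_-]$ and tends to $\gamma$ as $(u,v)\to(1,0)$.

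Start from $u=1+\gamma_0\varepsilon$ and $v=\varepsilon$, with $\varepsilon$ small. Then $u=1+O(\varepsilon)$ at all times. Hence $v$ tends to $0$, and $u$ tends to $1+(\gamma_0-\gamma)\varepsilon+o(\varepsilon)$. Fix a sufficiently small rational $\varepsilon>0$. There are then $\eta>0$ and a time $t_0$ for which one of the following holds:

1. If $\gamma>1$, then $X(0)>1/2$ and $X(t_0)<(1-\eta)Y(t_0)$.
2. If $\gamma<1$, then $Y(0)+Z(0)>1/2$ and $Y(t_0)+\Gamma Z(t_0)<(1-\eta)X(t_0)$.

*The graphs.* Fix an integer $h>1/\eta$. Let $r$ be a large integer such that $ar$ is an integer and $ar\ge4h$. For each $p\in\mathbb Z_r$, take cells $\mathcal X_p,\mathcal Y_p,\mathcal Z_p$ of sizes $(1+\gamma_0\varepsilon)s$, $s$, and $\varepsilon s$. Here $s$ is any positive integer that makes these sizes integral.

All vertices of $\mathcal X_p$ conflict with all vertices of $\mathcal Y_{p+1},\dots,\mathcal Y_{p+h}$ and of $\mathcal Z_{p+1},\dots,\mathcal Z_{p+ar}$. Let $C$ be the union of the $\mathcal X$-cells in case 1, and of the $\mathcal Y$- and $\mathcal Z$-cells in case 2. Within each cell outside $C$, all pairs conflict. There are no other conflicts. Thus $C$ is a clique of size $cn$, where $c>1/2$ does not depend on $r$ or $s$.

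The cost of a vertex is the total mass of the other cells that conflict with it, plus a term between zero and the mass of its own cell. If a state is constant on each of the three classes of cells, so are the costs. By uniqueness of solutions, the trajectory from the barycenter keeps this symmetry. The three class masses follow equation B.1 with costs that differ from $aZ,0,aX$ by at most $(h+1)/r$.

By Gronwall's inequality, we can fix $r$, independently of $s$ and $\alpha$, so that the strict inequality at time $t_0$ still holds. Write $X_p,Y_p,Z_p$ for the cell masses. By continuous dependence, every trajectory from some neighborhood of the barycenter satisfies, at time $t_0$ and for all indices,

$$X_p\le(1-\eta)Y_q\quad\text{in case 1}, \tag{B.2}$$

$$Y_p+\Gamma Z_q\le(1-\eta)X_o\quad\text{in case 2}. \tag{B.3}$$

*Invariance.* We apply lemma 1 to the corresponding ratios. The logarithmic derivative of a cell mass is a term common to all cells, minus the mass-weighted average of $\psi(c_i)$ over that cell.

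Suppose that all the inequalities B.2 hold and one is tight. Then $X_p$ is a largest $\mathcal X$-mass and $Y_q$ is a smallest $\mathcal Y$-mass. Vertices in $\mathcal X_p$ have cost at least $hY_q$. Vertices in $\mathcal Y_q$ have cost at most $(1+h(1-\eta))Y_q<hY_q$. Thus $X_p/Y_q$ has a negative derivative.

Suppose instead that all the inequalities B.3 hold and one is tight. Then $Y_p$ and $Z_q$ are largest in their classes, and $X_o$ is smallest in its class. Costs in $\mathcal Y_p$ are at least $hX_o$, and costs in $\mathcal Z_q$ are at least $arX_o$. Costs in $\mathcal X_o$ are at most

$$X_o+hY_p+arZ_q\le hX_o+arZ_q\le arX_o/2,$$

where we used $h\eta>1$, $h\le ar/4$, and $\Gamma\ge4$. It follows that

$$X_o\frac{d}{dt}\frac{Y_p+\Gamma Z_q}{X_o}\le Y_p\,\ell_+arZ_q-\Gamma Z_q\,\ell_-\frac{arX_o}{2}\le-\ell_+arX_oZ_q<0.$$

The inequalities therefore persist for all $t\ge t_0$. In both cases they imply $x(V\setminus C)\ge1/2$. The set $V\setminus C$ consists of at most $2r$ cells, each with all its pairs in conflict. Hence,

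$$\mathbf x'(I+B)\mathbf x\ge\frac{x(V\setminus C)^2}{2r}\ge\frac1{8r},$$

and the theorem holds with $D=8r$. ∎

## References

Bar-Yehuda, R., & Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, *2*, 198–203.

Beretta, G., Torcinovich, A., & Pelillo, M. (2023). *On generalized KKT points for the Motzkin-Straus program.* arXiv:2305.08519.

Bomze, I. M. (1997). Evolution towards the maximum clique. *J. Global Optim.*, *10*, 143–164.

Bomze, I. M., Budinich, M., Pelillo, M., & Rossi, C. (2002). Annealed replication: A new heuristic for the maximum clique problem. *Discr. Appl. Math.*, *121*, 27–49.

Bomze, I. M., Pelillo, M., & Stix, V. (2000). Approximating the maximum weight clique using replicator dynamics. *IEEE Trans. Neural Networks*, *11*, 1228–1241.

Guigues, L. (2026). *Graph normalization: Fast binarizing dynamics for differentiable MWIS.* arXiv:2605.05330.

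Hochbaum, D. S. (1982). Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, *11*, 555–556.

Hofbauer, J., & Sigmund, K. (1998). *Evolutionary games and population dynamics.* Cambridge: Cambridge University Press.

Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.*, *9*, 256–278.

Khot, S., & Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, *74*, 335–349.

Lee, D. D., & Seung, H. S. (2001). Algorithms for non-negative matrix factorization. In *Advances in neural information processing systems*, *13* (pp. 556–562). Cambridge, MA: MIT Press.

Mooij, N., & Kryven, I. (2024). *Finding large independent sets in networks using competitive dynamics.* arXiv:2409.01336.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, *17*, 533–540.

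Pelillo, M. (1995). Relaxation labeling networks for the maximum clique problem. *J. Artif. Neural Networks*, *2*, 313–328.

Pelillo, M., & Torsello, A. (2006). Payoff-monotonic game dynamics and the maximum clique problem. *Neural Computation*, *18*, 1215–1258.
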